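\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{feature}{Feature}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}_a}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\textit{(#1)}}\ }

\begin{document}
\title{Event-Triggered Distributed Stabilization under Targeted Denial of Service:\\
Silencing One Agent Can Be Worse Than a Blackout}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interconnected multiagent systems can be stabilized by a control layer that mixes event-triggered broadcasts through a graph Laplacian with a few self-loops. The resilience of this protocol to denial of service has been analyzed by treating a blackout of the whole layer as the worst case. We show that silencing a single agent can be far more harmful. We consider infrequent attacks, undirected control layers, and norm-bounded time-varying interconnections of unknown topology. Heterogeneous agents with a block-diagonal Lyapunov certificate tolerate a duty cycle inversely proportional to an explicit index of the silenced set. For a standard design on a fixed second-order benchmark, this bound is exact up to an absolute constant. With $N$ benchmark agents, $m$ self-loops, and at most $b\le m$ silenced agents, the best tolerable duty cycle is of order $\min\{1,(m^2/(bN))^{1/4}\}$. The optimum is over all graphs, weights, static gains, and thresholds that stabilize the attack-free network for every error within the relative thresholds. Thus, on this benchmark, order $\sqrt N$ self-loops are necessary and sufficient for a size-independent duty cycle against one silenced agent, while one self-loop suffices against blackouts. The previously known condition certifies less than $m/(2N)$.
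\end{abstract}

\section*{Introduction}

A multiagent system (MAS) with physical interconnections can be viewed as two layers: an uncertain agent layer, and a control layer whose graph is left to the designer. When the control layer is exposed to denial of service (DoS), one would like to know how much DoS a given graph can tolerate, and which graph tolerates the most. Our starting point is the following work:

\begin{itemize}
\item Rezaei V., ``Event-Triggered Distributed Stabilization of Interconnected Multiagent Systems with Abnormal Agent and Control Layers: Theoretical Analysis,'' 2021 \cite{Rezaei}.
\end{itemize}

That work gives a sufficient bound on the duration and frequency of attacks, and its proof takes the loss of all communication to be the worst case. Here we keep its protocol, let the attacker choose whose broadcasts are lost, and determine how far the bound on the duty cycle can be improved when attacks are infrequent.

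Let $\chi$ be the condition number of the control layer, and let $m$ be its number of self-loops. On a fixed benchmark agent, the condition of \cite{Rezaei} certifies a duty cycle below $1/(2\chi)\le m/(2N)$. For heterogeneous agents with the same kind of Lyapunov certificate, we guarantee a constant duty cycle against blackouts and one of order $\chi^{-1/3}$ against arbitrary targets. The constants depend only on bounds for the agent matrices, the normalized gains and thresholds, and the certificate. The exponent $1/3$ cannot be improved. Our main result is a limit on design. For the benchmark, the best duty cycle that a robustly stabilizing design can tolerate against $b\le m$ silenced agents is of order
\[
\min\Big\{1,\Big(\frac{m^2}{bN}\Big)^{1/4}\Big\}.
\]

The mechanism is simple. The links of a Laplacian layer only move a perturbation between agents, and the self-loops remove it. A silenced agent keeps receiving what its neighbors pass on, but no longer gets rid of it. In a star with one self-loop, a perturbation that grows at rate $r$ is integrated once at the leaves and once at the silenced hub, and the agent layer returns it to the leaves. This loop has gain of order $\sqrt N/r^2$, which suggests $r\approx N^{1/4}$. In a blackout the leaves stop reacting too, and the loop is broken. The work is to show that no choice of graph, weights, gains, or thresholds avoids this loop, and that the actual event-triggered trajectories diverge.

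The frequency and duration model of DoS is due to De Persis and Tesi \cite{DePersis}. Sufficient conditions are known for interconnected systems on a shared channel \cite{Feng}, for separately attacked channels \cite{Lu}, and for consensus with separately attacked links \cite{Senejohnny}. That opening some feedback loops can be worse than opening all of them is classical in the study of integrity \cite{Campo}. The closest scaling results concern the grounding of consensus networks \cite{Tegling,Yan}. A grounded agent stops responding to its neighbors, and the damage is measured by the spectrum of a grounded Laplacian \cite{Pirani}. A silenced agent keeps responding, and the damage is governed by an off-diagonal quantity. We are not aware of earlier matching bounds on the tolerable duty cycle in terms of the control layer's graph. Among our tools, the change of variables in Part~1 adapts the usual separation of slow and fast states \cite{Kokotovic}, and the weighted $\ell_1$ estimates in Part~2 are standard for positive systems \cite{Rantzer}.

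Our impossibility results concern the protocol of \cite{Rezaei} on undirected graphs, and not protocols that detect an attack and reconfigure. The destabilizing agent layer is chosen after the design, may have large degrees, and has time-varying nonlinearities. We do not claim that our condition on the attack frequency is sharp.

\section*{Overview and Theoretical Analysis}

The agents $i\in\cV=\{1,\dots,N\}$ obey
\begin{equation}\label{eq:agent}
\dot x_i=A_ix_i+B_iu_i+F_if_i(z_i,t),\qquad z_i=\sum_{j\in\cV}a^a_{ij}x_j,
\end{equation}
where $x_i\in\mathbb R^{n_x}$, $u_i\in\mathbb R^{n_u}$, and $B_i$ has full column rank, with left inverse $B_i^+$. The coupling output matrices of \cite{Rezaei} are absorbed in $f_i$, and the size of the uncertainty is absorbed in $F_i$. An agent layer is \emph{admissible} if $\cA=[a^a_{ij}]$ is any real matrix with $\|\cA\|\le1$, and each $f_i$ is Lipschitz in $z$, piecewise continuous in $t$, and satisfies $\|f_i(z,t)\|\le\|z\|$. The stacked vectors then satisfy $\|f\|\le\|x\|$. Unmarked norms are Euclidean or spectral. Between vectors or matrices, $\le$ is entrywise and $\preceq$ is the semidefinite order.

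The control layer is an undirected graph with weights $a^c_{ij}\ge0$ and self-loops $s_i\ge0$. With $\hat v_i$ the last successfully broadcast value of $K_ix_i$, and $\hat v_i(0)=K_ix_i(0)$, the protocol is
\begin{equation}\label{eq:protocol}
u_i=\sum_j a^c_{ij}(\hat v_i-\hat v_j)+s_i\hat v_i,\qquad\text{that is,}\qquad u=\cH\hat v .
\end{equation}
We assume $\cH\succ0$ and omit Kronecker products with $I_{n_u}$. We write $\lambda=\lambda_{\max}(\cH)$ and $\chi=\lambda/\lambda_{\min}(\cH)$. Rescaling the gains and thresholds normalizes $\lambda_{\min}(\cH)$ to one, in which case $\lambda=\chi$.

Let $e_i=\hat v_i-K_ix_i$. Agent $i$ attempts a broadcast when equality is reached in
\begin{equation}\label{eq:trigger}
\|e_i\|^2\le\kappa_{1i}e^{-\sigma t}+\kappa_{2i}\|x_i\|^2,\qquad \kappa_{1i}>0,\quad\kappa_{2i}\ge0,\quad\sigma>0 .
\end{equation}
After a failure, it tries again every $t_{dos}>0$ time units until it succeeds. A \emph{design} is a choice of $\cH$, $K_i$, $\kappa_{1i}$, $\kappa_{2i}$, $\sigma$, and $t_{dos}$. With bars denoting block-diagonal matrices, the two-layer MAS is
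\begin{equation}\label{eq:loop}
\dot x=\bar Ax+\bar B\cH(\bar Kx+e)+\bar Ff .
\end{equation}
Every design is Zeno-free. Indeed, on a bounded time interval, Gr\"onwall's inequality bounds $x$ and $\dot x$, while the right side of \eqref{eq:trigger} is bounded away from zero.

The $n$th attack occupies $H_n=\{h_n\}\cup[h_n,h_n+\tau_n)$ and has a nonempty \emph{target} $S_n\subseteq\cV$. During $H_n$, exactly the broadcasts of the agents in $S_n$ fail. A \emph{blackout} has $S_n=\cV$. As in the proof in \cite{Rezaei}, attacks are separated by DoS-free intervals: $h_{n+1}>h_n+\tau_n+t_{dos}$. Consequently, for each $i\in S_n$ there is a time $t_{n,i}\in[h_n+\tau_n,\,h_n+\tau_n+t_{dos}]$ such that $\hat v_i$ is constant on $[h_n,t_{n,i})$, and \eqref{eq:trigger} holds at $h_n$ and outside these intervals. We call agent $i$ \emph{frozen} on $[h_n,t_{n,i})$.

Let $n(\tau,t)$ count the attacks that start in $[\tau,t]$, and let $|\Xi(\tau,t)|$ be the time under attack in $[\tau,t]$. We use the two constraints of \cite{DePersis}.

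\begin{feature}[Frequency]\label{f:freq}
There is $\pi_f\ge0$ such that $n(\tau,t)\le\pi_f+(t-\tau)/\tau_f$ whenever $t\ge\tau\ge0$.
\end{feature}
\begin{feature}[Duration]\label{f:dur}
There is $\pi_d\ge0$ such that $|\Xi(\tau,t)|\le\pi_d+(t-\tau)/\tau_d$ whenever $t\ge\tau\ge0$.
\end{feature}

Fix a family $\mathcal S$ of targets. A design \emph{tolerates} the duty cycle $d\in(0,1)$ if there is $\tau_f>0$ with the following property: $x(t)\to0$ for every initial state, every admissible agent layer, and every attack sequence with targets in $\mathcal S$ that has Features~\ref{f:freq} and~\ref{f:dur} with this $\tau_f$ and with $1/\tau_d=d$. Let $\delta(\mathcal S)$ be the supremum of the tolerated duty cycles, or zero if there are none.

We distinguish two classes of designs. A design is \emph{sound} if all solutions of \eqref{eq:loop} tend to zero, for every admissible agent layer and every measurable error with $\|e_i\|^2\le\kappa_{2i}\|x_i\|^2$. It is \emph{certified} if there are $P_i\succ0$, $q>0$, and $\omega_i>0$ such that
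\begin{equation}\label{eq:cert}
2x^T\bar P\big(\bar Ax+\bar B\cH(\bar Kx+e)+\bar Ff\big)\le-q\|x\|^2+\sum_i\omega_i\big(\|e_i\|^2-\kappa_{2i}\|x_i\|^2\big)
\end{equation}
for all $x$, $e$, $f$ with $\|f\|\le\|x\|$. Certified designs are sound. For a certified design, let $M$ be a common upper bound on
\[
\|A_i\|,\ \|B_i\|,\ \|B_i^+\|,\ \|F_i\|,\ \|K_i\|,\ \|P_i\|,\ \|P_i^{-1}\|,\ \kappa_{2i},\ 1/q,\ 1/\sigma .
\]
The analysis in \cite{Rezaei} rests on \eqref{eq:cert} with a common weight $\omega_i=1/a_e$. Its DoS condition requires, in particular,
\begin{equation}\label{eq:old}
\frac1{\tau_d}+\frac{t_{dos}}{\tau_f}<\frac{\rho_v}{\rho_v+\rho_{dos}},\qquad \rho_{dos}=\frac{4\|\bar K\|^2}{a_e\lambda_{\min}(\bar P)},
\end{equation}
where $\rho_v>0$ is a decay rate of $V=x^T\bar Px$, so that $\dot V\le-\rho_vV$ when $e=0$ and $f=0$.

We now define the index of a target $S$. Let $U=\cV\setminus S$, and let subscripts select blocks. For $r>0$ and a positive diagonal matrix $D$, set
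\begin{equation}\label{eq:index}
E_S(r,D)=-\cH_{SU}\big(rD_U^{-1}+\cH_{UU}\big)^{-1},\qquad
\varrho_D(S)=\min\{r\ge1:\ \|E_S(r,D)\|\le r\}.
\end{equation}
We put $\varrho_D(\cV)=\varrho_D(\emptyset)=1$ and $\varrho=\varrho_I$. For integrators with gains $D$, the $(i,j)$ entry of $E_S(r,D)$ is the share of a unit perturbation at $j$ that the layer carries to the silenced agent $i$, discounted at rate $r$.

A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse \cite{Berman}. By the resolvent identity, this inverse decreases entrywise when the diagonal increases. Hence $E_S(r,D)\ge0$, its norm is attained at a nonnegative vector, and this norm is nonincreasing in $r$ and nondecreasing in $D$. In particular, $\|E_S(r,D)\|\le r$ for all $r\ge\varrho_D(S)$, with equality at $r=\varrho_D(S)$ if $\varrho_D(S)>1$. We will also use the equivalence
\begin{equation}\label{eq:harmonic}
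\psi_U=E_S(r,D)^T\psi_S\quad\Longleftrightarrow\quad\big((rD^{-1}+\cH)\psi\big)_U=0 .
\end{equation}

The \emph{benchmark} consists of $N$ copies of the agent with state $x_i=(p_i,\eta_i)\in\mathbb R^2$ and dynamics
\begin{equation}\label{eq:bench}
\dot p_i=u_i+f_{i1},\qquad\dot\eta_i=-\tfrac12\eta_i+\tfrac14f_{i2}.
\end{equation}
The stable mode $\eta_i$ is uncontrollable, so large gains cannot produce arbitrarily fast recovery between attacks. For any design on the benchmark, we write
\begin{equation}\label{eq:D}
K_i=(-k_i,\ l_i),\qquad D=\diag\big(k_i-\sqrt{\kappa_{2i}}\big).
\end{equation}
On a layer with $\cH\succeq I$, the \emph{standard design} has $K_i=(-3,0)$, $\kappa_{2i}=1/\cH_{ii}$, $\sigma=1$, and arbitrary $\kappa_{1i}$ and $t_{dos}$. Finally, for $1\le m,b\le N$, let $\delta^\star(N,m,b)$ be the supremum of $\delta(\{S:1\le|S|\le b\})$ over all sound designs for the benchmark with at most $m$ nonzero self-loops.

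\begin{theorem}\label{thm}
The following statements hold, where $c_0>0$ is an absolute constant.
\begin{enumerate}
\item Consider a certified design for the agents \eqref{eq:agent}. Suppose that every target satisfies $|S_n|\le b$ and $\varrho(S_n)\le R$, and put $R_b=\max_{|S|\le b}\varrho(S)$. There is $c(M)>0$, depending only on $M$, such that all trajectories converge exponentially to the origin whenever
\begin{equation}\label{eq:new}
\frac{R}{\tau_d}+\frac{R_b\,t_{dos}+b\ln(2+\lambda)}{\tau_f}\le c(M).
\end{equation}
In particular, $\delta(\mathcal S)\ge c(M)/\max_{S\in\mathcal S}\varrho(S)$.

\item Every sound design for the benchmark has $D\succ0$, and $\delta(\{S\})\le1/\varrho_D(S)$ for every target $S$. More precisely, if $1/\varrho_D(S)<d<1$, then a periodic attack on $S$ with duty cycle $d$ and any sufficiently long period makes some trajectory unbounded, for some admissible agent layer.

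\item If $\cH\succeq I$, then $\varrho(S)\le\lambda^{1/3}$ for every target $S$, and the standard design for the benchmark satisfies
\[
\frac{c_0}{\varrho(S)}\le\delta(\{S\})\le\frac1{\varrho(S)} .
\]
Thus $\delta(\{\cV\})\ge c_0$ for blackouts. There are layers with $\lambda_{\min}(\cH)=1$ and arbitrarily large $\lambda$ on which this design has $\delta(\{S\})\le3\lambda^{-1/3}$ for a target with $|S|=1$.

\item With $\Gamma=\big(N\min\{b,m\}/m^2\big)^{1/4}$,
\[
\frac{c_0}{3}\min\Big\{1,\frac1\Gamma\Big\}\le\delta^\star(N,m,b)\le\min\Big\{1,\frac3\Gamma\Big\}.
\]

\item If a design for the benchmark has at most $m$ nonzero self-loops and satisfies \eqref{eq:cert} with $\omega_i=1/a_e$, then $\rho_v/(\rho_v+\rho_{dos})<1/(2\chi)\le m/(2N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each statement is proved in the part with the same number. Differential inequalities hold almost everywhere.

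\step{Part 1}
In this part, $C$ and $\alpha$ denote positive constants that depend only on $M$, and $C$ may change between occurrences. Define
\[
\epsilon(t)^2=e^{-\sigma t}\sum_i(1+\omega_i)\kappa_{1i},\qquad
\tilde V=x^T\bar Px+(1+2/\sigma)\epsilon^2,\qquad
Y=\|x\|+\|\hat v\|+\epsilon .
\]
We always have $\tilde V\le CY^2$. When all agents satisfy \eqref{eq:trigger}, we also have $Y^2\le C\tilde V$.

\step{Subpart 1.1 - No frozen agent}
By \eqref{eq:trigger} and \eqref{eq:cert},
\begin{equation}\label{eq:decay}
\dot{\tilde V}\le-q\|x\|^2+\epsilon^2-(\sigma+2)\epsilon^2\le-\alpha\tilde V .
\end{equation}

\step{Subpart 1.2 - A fixed set of frozen agents}
Suppose that the set of frozen agents equals $S$ throughout $[t_0,t_1)$. Put $U=\cV\setminus S$, $r=\varrho(S)$, and $E=E_S(r,I)$, so that $\|E\|\le r$. Blocks indexed by an empty set are omitted. The frozen values contribute a constant input $u^0=\cH_{\cV S}\hat v_S$, with $\|u^0\|\le\lambda Y(t_0)$, and
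\begin{align*}
\dot x_U&=\bar A_Ux_U+\bar B_U(\cH_{UU}\hat v_U+u^0_U)+\bar F_Uf_U,\\
\dot x_S&=\bar A_Sx_S+\bar B_S(\cH_{SU}\hat v_U+u^0_S)+\bar F_Sf_S .
\end{align*}
Introduce
\[
\xi=x_S+\bar B_SE\bar B_U^+x_U,\qquad W=x_U^T\bar P_Ux_U+\|\xi\|^2/r^2 .
\]
Then $\|x_U\|\le C\sqrt W$, $\|x\|\le Cr\sqrt W$, and $\sqrt W\le C\|x\|$.

Apply \eqref{eq:cert} with $f=0$ and with the $S$-components of $x$ and $e$ replaced by zero. Since the agents in $U$ satisfy \eqref{eq:trigger}, this gives
$2x_U^T\bar P_U(\bar A_Ux_U+\bar B_U\cH_{UU}\hat v_U)\le\epsilon^2$. Therefore
\[
\frac{d}{dt}\,x_U^T\bar P_Ux_U\le\epsilon^2+C\|x_U\|\big(\|x\|+\|u^0\|\big)\le Cr\big(W+\|u^0\|^2+\epsilon^2\big).
\]
In $\dot\xi$, the coefficient of $\hat v_U$ is $\bar B_S(\cH_{SU}+E\cH_{UU})=-r\bar B_SE$. Using $\|\hat v_U\|\le C\|x_U\|+\epsilon$, we obtain
\[
\|\dot\xi\|\le C\big(r\|x\|+r\|u^0\|+r^2\|\hat v_U\|\big)\le Cr^2\big(\sqrt W+\|u^0\|+\epsilon\big).
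\]
Since $\|\xi\|\le r\sqrt W$, the two estimates yield $\dot W\le Cr(W+\|u^0\|^2+\epsilon(t_0)^2)$. Also $r\le1+\lambda$, because $\|E_S(r',I)\|\le\lambda/r'$ for all $r'>0$. Integrating and returning to $Y$, we find
\begin{equation}\label{eq:growth}
Y(t)\le(2+\lambda)^Ce^{C\varrho(S)(t-t_0)}\,Y(t_0),\qquad t_0\le t\le t_1 .
\end{equation}
The endpoint $t_1$ is included because the broadcasts at that instant multiply $Y$ by at most $C$.

\step{Subpart 1.3 - All attacks together}
The window $[h_n,h_n+\tau_n+t_{dos}]$ splits into at most $b+2$ intervals of the above kind. The frozen set is $S_n$ during the attack, and it is a shrinking subset of $S_n$ during the remaining time $t_{dos}$. For $t$ in this window, \eqref{eq:growth} gives
\[
\ln\tilde V(t)-\ln\tilde V(h_n)\le C\big(R\,|H_n\cap[0,t]|+R_bt_{dos}+b\ln(2+\lambda)\big).
\]
Outside the windows, \eqref{eq:decay} applies. As $R,R_b\ge1$, summation gives
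\[
\ln\frac{\tilde V(t)}{\tilde V(0)}\le-\alpha t+(C+\alpha)\Big(R\,|\Xi(0,t)|+n(0,t)\big(R_bt_{dos}+b\ln(2+\lambda)\big)\Big).
\]
Take $c(M)=\alpha/(2(C+\alpha))$. By Features~\ref{f:freq} and~\ref{f:dur} and by \eqref{eq:new}, the right side is at most $-\alpha t/2$ plus a constant. Finally, every duty cycle below $c(M)/R$ satisfies \eqref{eq:new} once $\tau_f$ is large.

\step{Part 2}
We write $w=(f_{11},\dots,f_{N1})^T$, so that $\dot p=\cH\hat v+w$.

\step{Subpart 2.1 - Consequences of soundness}
Take $\eta=0$, $e_i=\sqrt{\kappa_{2i}}\,p_i$, and $f_i(z,t)=(z_1,0)$. Then \eqref{eq:loop} becomes $\dot p=(\cA-\cH D)p$, so $\cA-\cH D$ is Hurwitz whenever $\|\cA\|\le1$. Since $\cH D$ is similar to $\cH^{1/2}D\cH^{1/2}$, the choice $\cA=0$ shows that $D\succ0$. If $\|\cH Dp\|\le1$ for a unit vector $p$, then $\cA=\cH Dpp^T$ is admissible and makes $\cA-\cH D$ singular. Hence $\|(\cH D)^{-1}\|<1$. After transposition,
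\begin{equation}\label{eq:G}
G:=\cH^{-1}D^{-1}\quad\text{satisfies}\quad G\ge0,\qquad\|G\|<1 .
\end{equation}

The vector $\phi=\sum_{j\ge1}G^j\one$ is strictly positive, and $D\cH\phi=\one+\phi$. The off-diagonal entries of $\cH$ are nonpositive, so $\cH_{JJ}\phi_J\ge(\cH\phi)_J\ge D_J^{-1}\phi_J$ for every $J\subseteq\cV$. Suppose that
\[
\dot p_J=-\cH_{JJ}\tilde K_J(t)p_J+\nu(t),\qquad\text{with $\tilde K_J(t)\ge D_J$ diagonal.}
\]
The same sign pattern shows that the positive and negative parts satisfy $\frac d{dt}p_J^\pm\le-\cH_{JJ}\tilde K_Jp_J^\pm+\nu^\pm$. Multiplying by $\phi_J^T$, we get
\begin{equation}\label{eq:l1}
\frac d{dt}\,\phi_J^Tp_J^\pm\le-\phi_J^Tp_J^\pm+\phi_J^T\nu^\pm .
\end{equation}

\step{Subpart 2.2 - The agent layer and the attack}
There is nothing more to prove if $\varrho_D(S)=1$. Otherwise, fix $d$ with $1/\varrho_D(S)<d<1$, and then fix $r$ with
\[
\frac1{2d}<r<\frac{\varrho_D(S)}2 .
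\]
We have $\|E_S(r,D)\|\ge\varrho_D(S)>2r$. By continuity, there is a strictly positive unit vector $\psi_S$ for which $\psi_U=E_S(r,D)^T\psi_S\ge0$ satisfies $\|\psi_U\|\ge2r$. Define
\[
(\cA)_{SS}=\frac{I}{\sqrt2},\qquad(\cA)_{US}=\frac{\psi_U\psi_S^T}{\sqrt2\,\|\psi_U\|},\qquad(\cA)_{SU}=0,\qquad(\cA)_{UU}=0 .
\]
The only nonzero block of $\cA^T\cA$ is $(I+\psi_S\psi_S^T)/2$, so $\|\cA\|=1$.

The attacker silences $S$ for the first $L$ time units of each period of length $L/d$. This attack has Features~\ref{f:freq} and~\ref{f:dur} with $1/\tau_d=d$, $\pi_d=L$, $\pi_f=1$, and any $\tau_f\le L/d$. We will always take $f_{j2}=0$ and $\eta_j=0$ for $j\in U$.

Four large parameters $\Lambda,T,X_0,L$ will be fixed in this order. In the rest of Part~2, the positive constants $c,C,C_0,C_1,\dots$ and those implicit in $O(\cdot)$ may depend on the design and on $S,d,r,\psi$. They do not depend on the four parameters or on which period is considered.

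An agent that satisfies \eqref{eq:trigger} has $|\hat v_i+k_ip_i|\le\sqrt{\kappa_{2i}}\,|p_i|+C(1+|\eta_i|)$. We can therefore write
\begin{equation}\label{eq:rep}
\hat v_i=-\tilde k_i(t)p_i+O(1+|\eta_i|),\qquad D_{ii}\le\tilde k_i(t)\le C .
\end{equation}
Put $\tilde K=\diag(\tilde k_i)$. During an attack, $\beta=1+\|\hat v_S\|$ is constant and
\begin{equation}\label{eq:attack}
\dot p=-\cH_{\cV U}\tilde K_U(t)p_U+w+O(\beta).
\end{equation}
Let $\Phi=\sum_i\phi_i|p_i|$ and $\zeta=\|\eta\|_1$. By \eqref{eq:l1} and \eqref{eq:rep}, there is $C_0$ such that
\begin{equation}\label{eq:rest}
\dot\Phi\le-\Phi+C_0\zeta\qquad\text{if no agent is frozen, $f=0$, and $\zeta\ge1$.}
\end{equation}

We will prove the following claim. If a period starts with
\begin{equation}\label{eq:inv}
\eta_S\ge0,\qquad X:=\zeta\ge X_0\ge1,\qquad\Phi\le3C_0\zeta,
\end{equation}
then admissible functions $f_i$ can be chosen on this period so that, at its end, \eqref{eq:inv} holds again and $\zeta\ge2X$. The claim implies statement~2. Indeed, start from $p=0$ and $\eta_S\ge0$ with $\zeta=X_0$. The closed loop is deterministic, so the successive choices define fixed functions $f_i(z,t)$, piecewise constant in $t$, for which $\zeta$ at least doubles in every period.

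\step{Subpart 2.3 - Outgrowing the held values}
The held values could offset the growth that we want to create, so we first make them negligible. Let the period start at time $0$, and let $T\ge2$. Consider three options for an initial phase:
\begin{enumerate}
\item[(a)] use $f=0$ for time $T$;
\item[(b)] use $f=0$ for time $2T$;
\item[(c)] use $f_i=(z_{i2},0)$ for $i\in S$ and $f_j=0$ for $j\in U$, for time $T$.
\end{enumerate}
In all three cases $w_U=0$. Hence, whatever the agents in $U$ broadcast, the vector $\xi=p_S-\cH_{SU}\cH_{UU}^{-1}p_U$ obeys
\[
\dot\xi=\Sigma\hat v_S+w_S,\qquad\Sigma=\cH_{SS}-\cH_{SU}\cH_{UU}^{-1}\cH_{US}\succ0 .
\]
The final values of $\xi$ in (b) and (a) differ by $T\Sigma\hat v_S$. Those in (c) and (a) differ by $\sqrt2(1-e^{-T/2})\eta_S(0)$. So at least one option ends with $\|\xi\|\ge c(T\|\hat v_S\|+X)$, and we choose such an option.

At the end of this phase, define the numbers $Z=\|p_S\|_\infty$ and $\gamma=\beta+\|p_U\|$. Inequality \eqref{eq:l1} with $J=U$, together with \eqref{eq:attack} and \eqref{eq:inv}, gives
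\[
\gamma\le C\big(e^{-T}X+1+\|\hat v_S\|\big)\le C\Big(\frac1T+\frac1{X_0}\Big)\big(T\|\hat v_S\|+X\big).
\]
Moreover, $Z\ge c(T\|\hat v_S\|+X)-C\gamma$. Given $\Lambda\ge1$, we can therefore fix $T$ and $X_0$ so large that
\begin{equation}\label{eq:Z}
Z\ge\Lambda\gamma\qquad\text{and}\qquad Z\ge cX .
\end{equation}

\step{Subpart 2.4 - Growth at rate $r$}
Measure time by $s$, starting at the end of the initial phase. Choose $i_*\in S$ and a sign $\varsigma$ with $\varsigma p_{i_*}=Z$ at $s=0$. For the rest of the attack, use
\[
f_i=\frac{|z_{i1}|}{\sqrt2}\,(\varsigma,1)\quad(i\in S),\qquad f_j=\frac{|z_{j1}|}{\sqrt2}\,(\varsigma,0)\quad(j\in U).
\]
Equation \eqref{eq:attack} keeps its form when $(p,w)$ is replaced by $(\varsigma p,\varsigma w)$, so we may assume $\varsigma=1$. Then
\begin{equation}\label{eq:w}
w_i=\tfrac12|p_i|\ \ (i\in S),\qquad w_U=\frac{|\psi_S^Tp_S|}{2\|\psi_U\|}\,\psi_U,\qquad\dot\zeta=-\tfrac12\zeta+\tfrac18\|p_S\|_1,
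\end{equation}
and $\eta_S$ stays nonnegative.

Since $w_U\ge0$, inequality \eqref{eq:l1} for the negative parts gives $\|p_U^-\|\le C\gamma$ until the attack ends. Because $\cH_{SU}\le0$, equation \eqref{eq:attack} then implies
\[
\dot p_i\ge\tfrac12|p_i|-C_1\gamma,\qquad i\in S .
\]
If $\Lambda\ge4C_1$, it follows that $p_i(s)\ge-Z$ for all $i\in S$, and that $p_{i_*}(s)\ge\frac12Ze^{s/2}$. Thus $y=\psi^Tp$ satisfies
\[
y(s)\ge\tfrac12\big(\min_{i\in S}\psi_i\big)Ze^{s/2}-CZ .
\]
In particular, $y(s_0)\ge2Z$ for a constant $s_0$ that does not depend on the four parameters.

By \eqref{eq:harmonic}, $(\cH\psi)_U=-rD_U^{-1}\psi_U$. By \eqref{eq:w} and $\|\psi_U\|\ge2r$, we have $\psi^Tw\ge r|\psi_S^Tp_S|$. Also $(\tilde k_j/D_{jj})p_j\ge p_j-Cp_j^-$. Hence \eqref{eq:attack} gives
\[
\dot y=r\sum_{j\in U}\psi_j\frac{\tilde k_j}{D_{jj}}\,p_j+\psi^Tw+O(\beta)\ \ge\ ry-C_2\gamma .
\]
We fix $\Lambda=\max\{1,4C_1,C_2/r\}$. Then $\dot y\ge r(y-Z)$, so $y(s)\ge Ze^{r(s-s_0)}$ for $s\ge s_0$. The initial phase lasted at most $2T$. For $L\ge2T+s_0$, the attack therefore ends with
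\begin{equation}\label{eq:big}
\Phi\ge cZe^{r(L-2T)} .
\end{equation}

\step{Subpart 2.5 - Carrying the growth to the next period}
We first show that $\zeta$ has recorded this growth. Setting $\tilde k_i=k_i$ for $i\in S$, we rewrite \eqref{eq:attack} as $\dot p=-\cH\tilde Kp+O(\|p_S\|_1+\gamma)$. Then \eqref{eq:l1} gives $\dot\Phi\le-\Phi+C_3(\|p_S\|_1+\gamma)$. Together with \eqref{eq:w}, this yields
\[
\frac d{ds}(\Phi-8C_3\zeta)\le-\tfrac12(\Phi-8C_3\zeta)+C_3\gamma .
\]
At $s=0$ we have $\Phi\le CZ$, so $\Phi\le8C_3\zeta+CZ$ until the attack ends. Let $\zeta_L$ be the value of $\zeta$ at that time. For large $L$, it follows from \eqref{eq:Z}, \eqref{eq:big}, and $\beta\le Z$ that the attack ends with
\[
\Phi+\beta\le C\zeta_L,\qquad\zeta_L\ge cXe^{r(L-2T)} .
\]

Use $f=0$ for the remaining time $L/d-L$. Then $\zeta$ decays at rate $1/2$, and its final value is at least
\[
cXe^{-2rT}e^{(r-1/(2d))L}.
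\]
This exceeds $2X$ for large $L$. In particular, $\zeta\ge1$ throughout this last phase.

During the first $t_{dos}$ time units after the attack, each agent either still holds its frozen value or satisfies \eqref{eq:trigger}. Hence $\|\dot p\|\le C(\|p\|+\zeta_L)$, and Gr\"onwall's inequality gives $\Phi/\zeta\le C$ at the end of this time. From then on, \eqref{eq:rest} gives
\[
\frac d{dt}\frac\Phi\zeta\le-\frac12\,\frac\Phi\zeta+C_0 .
\]
Since $d<1$, the available time $L/d-L-t_{dos}$ tends to infinity with $L$. For large $L$, the period thus ends with $\Phi\le3C_0\zeta$. All requirements on $L$ are the same in every period, and the claim is proved.

\step{Part 3}
Let $E=E_S(r,I)$. The matrix $\cH+r\diag(0_S,I_U)$ is positive definite. Taking its Schur complement, we find
\[
rEE^T\preceq E(rI+\cH_{UU})E^T=\cH_{SU}(rI+\cH_{UU})^{-1}\cH_{US}\preceq\cH_{SS}\preceq\lambda I .
\]
For $r=\lambda^{1/3}\ge1$ this gives $\|E\|\le r$, so $\varrho(S)\le\lambda^{1/3}$.

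For the standard design, take $P_i=\diag(1,8)$ and put $w'=(f_{12},\dots,f_{N2})^T$. The left side of \eqref{eq:cert} is
\begin{align*}
2p^T\cH(-3p+e)+2p^Tw-8\|\eta\|^2+4\eta^Tw'
&\le-5p^T\cH p+e^T\cH e+\|p\|^2-4\|\eta\|^2+\|f\|^2\\
&\le-3\|x\|^2+2\sum_i\cH_{ii}e_i^2 .
\end{align*}
Here we used Young's inequality and $I\preceq\cH\preceq2\diag(\cH_{ii})$, the upper bound following from diagonal dominance. So \eqref{eq:cert} holds with $q=1$ and $\omega_i=2\cH_{ii}$. Since $\kappa_{2i}\le1$, we may take $M=8$, and Part~1 gives the lower bound with $c_0=c(8)$. Moreover $D\ge2I$, so $\varrho_D(S)\ge\varrho(S)$, and Part~2 gives the upper bound.

For the last assertion, let $a\ge2$ be an integer. Take a star with $a^2$ leaves, edge weights $a$, and a unit self-loop at every node. Then $\lambda_{\min}(\cH)=1$ and $\lambda=1+a(a^2+1)\le2a^3$. If $S$ consists of the hub, then $\|E_S(r,I)\|=a^2/(r+1+a)$, which exceeds $r$ for $r<a/2$. Thus $\delta(\{S\})\le2/a\le3\lambda^{-1/3}$.

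\step{Part 4}
Put $b'=\min\{b,m\}$, so that $\Gamma^2=\sqrt{Nb'}/m$.

\step{Subpart 4.1 - Every sound design has a harmful target}
Let $\mathcal P$ be a set of $m$ agents that contains all those with a nonzero self-loop. Split $\mathcal P$ into $\ell=\lceil m/b'\rceil\le2m/b'$ targets $S^1,\dots,S^\ell$ of size at most $b'$. Let $r=\max_k\varrho_D(S^k)$.

Let $\psi^k$ equal $\one$ on $S^k$ and $E_{S^k}(r,D)^T\one$ elsewhere. Then $\psi^k\ge0$ and $\|\psi^k\|^2\le b'(1+r^2)\le2b'r^2$. The sum $\psi=\sum_k\psi^k$ is at least one on $\mathcal P$. By \eqref{eq:harmonic}, the vector $(rD^{-1}+\cH)\psi$ vanishes on $\mathcal Q=\cV\setminus\mathcal P$.

With $G$ as in \eqref{eq:G}, consider
\[
\theta=\psi+rG\psi-\one .
\]
We have $\theta_{\mathcal P}\ge0$. Since $(\cH\one)_i=s_i=0$ on $\mathcal Q$, we also have $(\cH\theta)_{\mathcal Q}=0$. Consequently,
$\theta_{\mathcal Q}=-\cH_{\mathcal Q\mathcal Q}^{-1}\cH_{\mathcal Q\mathcal P}\theta_{\mathcal P}\ge0$.
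This proves $(I+rG)\psi\ge\one$. Taking norms and using $\|G\|<1$, we obtain
\[
\sqrt N\le(1+r)\|\psi\|\le2r\cdot\frac{2m}{b'}\cdot r\sqrt{2b'} .
\]
Hence $\Gamma^2\le4\sqrt2\,r^2$, and so $r\ge\Gamma/3$. Part~2, applied to a target $S^k$ with $\varrho_D(S^k)=r$, gives $\delta^\star\le3/\Gamma$. The bound $\delta^\star\le1$ holds by definition.

\step{Subpart 4.2 - A matching control layer}
Take $m$ hubs and $n=N-m$ leaves. Join every hub to every leaf with weight $2/m$, and give each hub the self-loop $2N/m$. For $y\in\mathbb R^N$, average the inequality $y_j^2\le2(y_j-y_i)^2+2y_i^2$ over the hubs $i$, and sum it over the leaves $j$. Since $1+2n/m\le2N/m$, this shows $\cH\succeq I$.

Let $S\ne\cV$ be a target with $|S|\le b$. It contains at most $b'$ hubs. Take a unit vector $\psi_S\ge0$ and put $\psi_U=E_S(r,I)^T\psi_S$. Let $a_l$ and $a_h$ be the largest entries of $\psi_U$ on the leaves and on the hubs, respectively, or zero if there are no such entries. The entries of $\psi_S$ sum to at most $\sqrt{b'}$ on the hubs, and to at most $\sqrt N$ on the leaves. Hence \eqref{eq:harmonic} gives
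\[
(r+2)a_l\le2a_h+\frac{2\sqrt{b'}}m,\qquad a_h\le\frac{na_l+\sqrt N}{n+N}\le\frac{a_l}2+\frac1{\sqrt N}.
\]
It follows that $(r+1)\sqrt N\,a_l\le2(1+\Gamma^2)$. Since $\|\psi_U\|\le\sqrt N\max\{a_l,a_h\}\le1+\sqrt N\,a_l$, we conclude that
\[
\|E_S(r,I)\|\le1+\frac{2(1+\Gamma^2)}{r+1}.
\]
The right side is at most $r$ when $r=3\max\{1,\Gamma\}$. So $\varrho(S)\le3\max\{1,\Gamma\}$, and this also holds for $S=\cV$. The standard design on this layer is certified with $M=8$, and Part~1 gives the lower bound on $\delta^\star$.

\step{Part 5}
When $e=0$ and $f=0$, the mode $\eta$ decays exactly like $e^{-t/2}$, so $\rho_v\le1$. Let $g$ be a unit eigenvector of $\cH$ for the eigenvalue $\lambda$. Substitute $x=\bar P^{-1}\bar Bg$, $e=a_e\lambda g$, and $f=0$ in \eqref{eq:cert}. The benchmark has $\bar B^T\bar A=0$ and $\bar B^T\bar B=I$, so
\[
2\lambda\,g^T\bar Kx+2a_e\lambda^2\le a_e\lambda^2 .
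\]
Thus $a_e\lambda\le2\|\bar K\|/\lambda_{\min}(\bar P)$, which means $\rho_{dos}\ge2\lambda\|\bar K\|$.

By \eqref{eq:G}, every singular value of $D\cH$ exceeds one. Therefore $\|\bar K\|\ge\|D\|>1/\lambda_{\min}(\cH)$. We obtain $\rho_{dos}>2\chi$, and hence $\rho_v/(\rho_v+\rho_{dos})<1/(2\chi)$. Finally,
$N\lambda_{\min}(\cH)\le\one^T\cH\one=\sum_is_i\le m\lambda$, so $\chi\ge N/m$.
\end{proof}

\end{document}
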